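\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}

\title{The Price of Derandomization in the Broadcast Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Censor-Hillel, Parter and Schwartzman derandomize local algorithms in the broadcast congested clique by fixing a shared seed one bit at a time. This costs $\Omega(\log n)$ rounds for each randomized step. We determine how far that cost can be lowered in general. Consider sampling steps that need no communication and whose outcome each node can check by itself. With $B$-bit messages, $\log n\le B\le n$, and free local computation, the worst-case cost of derandomizing such a step is $\Theta(\log n/\log B)$ rounds. For the standard bandwidth this is $\Theta(\log n/\log\log n)$.

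We first prove the lower bound for the hitting set problem in which every node holds a private subset of $[n]$. It holds even if all sets have size at least $n/2$, the output may have $n^{0.99}$ elements, and only one percent of the sets must be hit.

Our main result is the same bound on undirected graphs, where both endpoints see each edge. Here the nodes come in fixed pairs, and the set of a node consists of the pairs to which it is completely joined. Both lower bounds apply to all deterministic algorithms. They concern these sampling problems, and do not imply lower bounds for MIS or spanners themselves.
\end{abstract}

\section{Introduction}
\subsection{Motivation}
Many local algorithms use randomness only for sampling. A set of nodes or clusters is drawn at random, and every node sees from its own input whether the sample serves it. Censor-Hillel, Parter and Schwartzman~\cite{CPS} showed how to derandomize such steps under bandwidth restrictions. They generate the sample from a short seed and fix the seed by the method of conditional expectations.

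In the \emph{broadcast congested clique}, where each node sends one message per round to all the others, their method pays for every bit of the seed. Their maximal independent set (MIS) algorithm spends $O(\log n)$ rounds on each phase. Their spanner algorithm spends $O(\log^2 n)$ rounds on each iteration, which amounts to computing a hitting set~\cite{GK,PY}. Later work removed almost all of the cost of hitting sets when nodes may send different messages to different recipients~\cite{PY,CDMV}. We ask whether this can be done with broadcasts, by any method.

The usual lower bound arguments do not answer the question. No fixed input distribution is hard, because a random sample succeeds without communication. Verification is not hard either, because one bit from each node confirms a solution. A lower bound has to show that it takes many rounds to \emph{agree} on one of many easily checked solutions.

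\subsection{Our Contribution}
Throughout, there are $n$ nodes, messages have $B\ge\log n$ bits, and the output is determined by the transcript. Outputs that are known only locally can be announced in one more round.

\paragraph{Hitting private sets.}
In the hitting set problem, as formulated for the congested clique in~\cite{PY}, node $v$ knows a set $S(v)\subseteq[n]$ of size at least $\Delta$. The goal is a small set $Z$ that meets every $S(v)$. Random sampling gives $|Z|=O(n\log n/\Delta)$. We show that each round of a deterministic $r$-round algorithm shrinks the trivial solution $Z=[n]$ by a factor of only $O(rB)$.

\begin{theorem}\label{thm:private}
Let $r,k\ge1$, $0<\varepsilon<1$ and $t=\lceil 8rB/\varepsilon^2\rceil$, and assume $kt^r\le n/2$. For every deterministic $r$-round algorithm that outputs a set $Z$ of at most $k$ elements, there are private sets $S(v)$, each of size at least $n/2$, such that $Z$ meets fewer than $\varepsilon n$ of them.
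\end{theorem}

The case $k=1$ is the generic seed selection step. Read $[n]$ as the set of seeds of $\log n$ bits, and $S(v)$ as the seeds that are good for $v$. The procedure of~\cite{CPS} finds a seed that is good for half of the nodes in $O(\log n)$ rounds. With polylogarithmic bandwidth, finding one that is good for even one percent of them takes $\Omega(\log n/\log\log n)$ rounds.

\paragraph{Undirected graphs.}
In a graph problem no input is private, and algorithms can exploit the fact that two nodes see each edge. We show that the lower bound survives for the following problem. Let $n$ be even, and call nodes $2j-1$ and $2j$ \emph{pair} $j$. In an undirected graph on $[n]$, let
\[
S(v)=\{j : v\text{ is adjacent to both nodes of pair }j\}.
\]
The \emph{$(\Delta,k)$ pair hitting problem} asks for a set $Z$ of at most $k$ pairs that meets every $S(v)$ of size at least $\Delta$. In the complement graph, if the pairs are color classes, $S(v)$ is the palette of $v$.

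\begin{theorem}\label{thm:graph}
Let $r,k\ge1$ and $c=60000$. If a deterministic $r$-round algorithm solves the $(\Delta,k)$ pair hitting problem on all undirected $n$-node graphs, then
\[
(crB)^{3r+4}\ \ge\ \min\{n/\Delta,\ \Delta/k\}.
\]
\end{theorem}

The adversary in the proof changes the input distribution in every round, and must respect the messages already sent by both endpoints of each edge. Our main tool, Lemma~\ref{lem:replace}, makes this possible. It shows that replacing many coordinates of a product of expanders, with the marginals kept fixed, can only take the probability of a rectangle from $2^{-C}$ down to $2^{-4C}$, for a suitable replacement rate.

\paragraph{A matching upper bound.}
In a \emph{sampling problem}, each node has one of at most $2^n$ inputs, and it accepts or rejects a proposed output according to that input alone. There is a fixed distribution on outputs under which every node, on every input, rejects with probability at most $1/(8n)$. The goal is an output that all nodes accept. Standard ideas give the following.

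\begin{theorem}\label{thm:upper}
With unbounded local computation, every sampling problem has a deterministic algorithm with $O(1+\log n/\log B)$ rounds.
\end{theorem}

\begin{corollary}\label{cor:tight}
Fix $\gamma\in(1/2,1)$, and let $\Delta=\lceil n^\gamma\rceil$, $k=\lceil 6n\ln n/\Delta\rceil$ and $\log n\le B\le n$. The following problems have deterministic round complexity $\Theta(\log n/\log B)$:
\begin{enumerate}
\item[(a)] hitting private sets of size at least $\Delta$ with $k$ elements (here any $\gamma\in(0,1)$ is allowed);
\item[(b)] $(\Delta,k)$ pair hitting in undirected graphs;
\item[(c)] labeling the pairs of an undirected graph with $\lfloor\Delta/(4\ln n)\rfloor$ labels, so that every $S(v)$ of size at least $\Delta$ contains all labels.
\end{enumerate}
\end{corollary}

Problem (c) has only local constraints, and private coins solve it in zero rounds with high probability.

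\subsection{Related Work}
\paragraph{Deterministic hitting sets.}
Ghaffari and Kuhn~\cite{GK} used hitting sets to derandomize spanners in CONGEST. In the unicast congested clique, Parter and Yogev~\cite{PY} find a hitting set of size $\widetilde O(n/\Delta)$ in $O((\log\log n)^3)$ rounds. In massively parallel computation, Cho, Dory, Maus and de Vos~\cite{CDMV} obtain size $O(n/\Delta^{0.99})$ in $O(1)$ rounds and nearly optimal size in $O(\log\log\Delta)$ rounds. For $\Delta=n^{\Omega(1)}$ up to $n/2$, Theorem~\ref{thm:private} rules out analogues of all three bounds with polylogarithmic broadcasts.

\paragraph{Lower bounds for broadcasts.}
Reductions from equality separate deterministic and randomized algorithms in this model (see~\cite{CG}), but there the answer is also hard to verify. Robinson and Tan~\cite{RT} prove a polynomial bandwidth bound for deterministic spanning tree construction in one round. Assadi, Kol and Zhang~\cite{AKZ} prove that MIS and maximal matching need $\Omega(\log\log n)$ rounds with polylogarithmic bandwidth. For approximate matching with private inputs, Braverman and Oshman~\cite{BO} prove $\Omega(\log n/\log\log n)$, improving on~\cite{ANRW}. These multi-round bounds also hold for randomized algorithms, so they do not measure the cost of derandomization. We know of no earlier superconstant deterministic round lower bound for a sampling problem in this model.

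\paragraph{Sources of the techniques.}
Hiding the relevant instance among many independent copies is standard in round elimination~\cite{ANRW,AKZ}. So is making one side of the graph small, which limits its total communication~\cite{NY,AKZ,RT}. Adversaries that adapt their distribution to a deterministic algorithm appear in streaming lower bounds~\cite{ACS}. We also use expander decomposition~\cite{KVV} and small-set expansion through hypercontractivity~\cite{AG}. Lemma~\ref{lem:replace} is in the spirit of reverse hypercontractivity~\cite{MORSS}, but needs no full support. Its proof extrapolates a polynomial, as in Razborov's bound for disjointness~\cite{Raz}. Theorem~\ref{thm:upper} combines Newman's argument~\cite{New} with the seed search of~\cite{CPS}.

\section{Preliminaries and Notation}
\paragraph{The model.}
The nodes have identifiers $1,\dots,n$. In a graph problem each knows the identifiers of its neighbors. In each round all nodes simultaneously broadcast $B$ bits, computed from their inputs and the transcript so far. An input of $v$ is \emph{consistent} with a transcript $\tau$ if, in each round, this input and the earlier rounds of $\tau$ make $v$ send the message recorded in $\tau$. If the inputs of all nodes are consistent with $\tau$, then the execution produces $\tau$.

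\paragraph{Information.}
Logarithms, mutual information $I$ and relative entropy $D$ are in base two. We use the convexity of $D$ and three standard inequalities~\cite{CT}. First, $I(U;V)\le\E_U\KL{P_{V|U}}{Q}$ for every distribution $Q$. Second, $\KL{P}{\nu^t}\ge\sum_j\KL{P_j}{\nu}$, where $P_1,\dots,P_t$ are the marginals of $P$. Third, total variation distance is at most $\sqrt D$ (Pinsker).

\paragraph{Distributions as graphs.}
Let $X,Y$ be disjoint finite sets. We call the elements of $W=X\cup Y$ \emph{points}. A nonnegative measure $\pi$ on $X\times Y$ is a weighted bipartite graph on $W$, and its marginals are the degrees $d_\pi(w)$. For $A\subseteq W$, let $\vol_\pi(A)$ be the sum of the degrees in $A$, let $e_\pi(A)$ be the weight inside $A$, and let $\partial_\pi(A)$ be the weight leaving $A$. We call $\pi$ an \emph{$h$-expander} if
\[
\partial_\pi(A)\ge h\min\{\vol_\pi(A),\vol_\pi(W\setminus A)\}\qquad\text{for all }A\subseteq W.
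\]
A distribution $\rho$ is \emph{dominated} by a distribution $\pi$ if $d_\rho(w)\le4d_\pi(w)$ for all $w$. This compares only marginals, so the supports of $\rho$ and $\pi$ may be disjoint.

\begin{fact}[Cheeger's inequality~\cite{SJ}]\label{f:cheeger}
After isolated points are deleted, the second largest eigenvalue of the normalized adjacency matrix of an $h$-expander is at most $1-h^2/2$.
\end{fact}

\begin{fact}[Gale~\cite{Gale}]\label{f:flow}
In an undirected network, supplies that sum to zero can be routed if the net supply of every set is at most the capacity of its boundary.
\end{fact}

\begin{fact}[Chebyshev; see~\cite{Riv}]\label{f:cheb}
A real polynomial $p$ of degree at most $C$ satisfies $|p(-3)|\le(3+\sqrt8)^C\max_{[-1,1]}|p|$. Hence $|p(0)|\le6^C\max_{[\theta,2\theta]}|p|$ for every $\theta>0$.
\end{fact}

\section{A lower bound for private sets}\label{sec:private}
Say that a family of sets \emph{evades} $K$ if one of its members is disjoint from $K$. The adversary maintains that every small $K$ is evaded by the consistent inputs of most nodes. One round costs a factor of $t$ in the meaning of ``small''.

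\begin{lemma}\label{lem:private}
Let $F_1,\dots,F_n$ be nonempty families of subsets of $[n]$, each partitioned into at most $2^B$ nonempty classes. Let $1\le\ell\le n$, and suppose that every set of size at most $t\ell$ is evaded by at least $\alpha n$ families. Then one can choose a class of each family so that every set of size at most $\ell$ is evaded by at least
$\bigl(\alpha-B/t-\sqrt{\ell\ln n/n}\bigr)n$
of the chosen classes.
\end{lemma}

\begin{proof}
Fix a distribution $\nu$ on $\ell$-element sets, and draw $K_1,\dots,K_t$ independently from it. Let $p_v$ be the probability that $F_v$ evades their union, so $\sum_vp_v\ge\alpha n$. Let $q_{v,z}$ be the probability that class $z$ of $F_v$ evades $K_1$. A set that misses the union lies in some class, and that class evades every $K_j$. Thus $p_v\le\sum_zq_{v,z}^t$, and
\[
\max_zq_{v,z}\ \ge\ 2^{-B/t}p_v^{1/t}\ \ge\ p_v-B/t .
\]
So for every $\nu$ there is a choice of classes of which at least $(\alpha-B/t)n$, in expectation, evade $K\sim\nu$.

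By the minimax theorem, one random choice of classes attains this expectation for every fixed $K$. The expectation depends only on the marginal choice at each node, so we may make these choices independent. By Hoeffding's inequality, the count for a fixed $K$ falls more than $\sqrt{\ell n\ln n}$ below its mean with probability at most $n^{-2\ell}$. A union bound covers the at most $n^\ell$ sets of size $\ell$, and smaller sets follow by inclusion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:private}]
Let $k_i=kt^{r-i}\le n/(2t^i)$. Initially $F_v$ consists of all sets of size at least $n/2$, so it evades every set of size at most $k_0$. In round $i$, partition $F_v$ by the message that $v$ sends after the current transcript. Apply Lemma~\ref{lem:private} with $\ell=k_i$, keep the chosen classes, and append their messages to the transcript.

Since $\ln n/(2t)\le\varepsilon^2/16$ and $t\ge8$, the total loss in $\alpha$ is at most
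\[
\frac{rB}{t}+\sum_{i\ge1}\sqrt{\frac{\ln n}{2t^i}}\ \le\ \frac{\varepsilon}{8}+\frac{\varepsilon}{2}\ <\ \varepsilon .
\]
The final transcript determines a set $Z$ with $|Z|\le k_r$, and more than $(1-\varepsilon)n$ families evade it. Give each node a member of its family, disjoint from $Z$ whenever possible. On this input the algorithm outputs $Z$.
\end{proof}

\section{A lower bound for undirected graphs}\label{sec:graph}
We now prove Theorem~\ref{thm:graph}. Fix a deterministic $r$-round algorithm that outputs at most $k$ pairs, and suppose that
\begin{equation}\label{eq:assume}
(crB)^{3r+4}<\min\{n/\Delta,\ \Delta/k\}.
\end{equation}
We construct a graph on which it fails. Note that \eqref{eq:assume} implies $B\ge8$ and $\Delta\ge4$.

\paragraph{The graphs.}
Let $m=20\Delta$. The nodes of the first $m$ pairs are \emph{columns}, the odd ones \emph{left} and the even ones \emph{right}. The remaining $n-2m\ge n/2$ nodes are \emph{rows}. Every edge joins a row to a column.

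Let $X$ and $Y$ be disjoint copies of $\{0,1\}^m$, whose elements we also view as subsets of $[m]$. The input of row $v$ is $x_v=(a_v,b_v)\in X\times Y$, listing its left and right neighbors, and $S(v)=a_v\cap b_v$. The left columns see only $(a_v)_v$ and the right columns see only $(b_v)_v$. So the event that all columns are consistent with a given transcript is a \emph{rectangle}: a condition on $(a_v)_v$ together with a condition on $(b_v)_v$.

\paragraph{The challenge.}
Three things prevent us from repeating Section~\ref{sec:private}.
\begin{enumerate}
\item[(C1)] The inputs of the rows can no longer be chosen separately, because the messages of the columns constrain them jointly.
\item[(C2)] A row can tie the two sides together, for example by announcing that $a_v$ and $b_v$ have the same parity. The columns can then compare functions of these shared bits.
\item[(C3)] We can afford to lose only a factor of $(rB)^{O(1)}$ per round. An ordinary expander decomposition of a graph on $W$ loses a factor of $\log|W|\approx m$.
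\end{enumerate}

\paragraph{Parameters.}
Set $t=20000B$, $h=1/(1200rB)$ and $\theta_0=h^3/768$, and let
\[
k_i=kt^{r-i},\qquad \beta_i=3+3Bi,\qquad C_i=7^imB,\qquad N_i=\frac n2\Bigl(\frac{\theta_0}{20}\Bigr)^i .
\]
We have $N_i/C_i=\frac{n}{40\Delta B}(\theta_0/140)^i$ and $140/\theta_0\le(crB)^3$. Hence \eqref{eq:assume} gives
\begin{equation}\label{eq:param}
k_0\le\Delta\qquad\text{and}\qquad N_i\ge4C_i\quad\text{for }0\le i\le r+1 .
\end{equation}

\subsection{Tools}
\paragraph{Tool 1: Replacing rows inside a rectangle.}
The first lemma addresses (C1). It lets each row switch, with probability about $\theta_0$, to any dominated distribution. The loss does not depend on the number of rows.

\begin{lemma}\label{lem:replace}
For each $v$ in a finite set $R$, let the distribution $\pi_v$ be an $h$-expander and let $\rho_v$ be dominated by $\pi_v$. Let $H=H_X\times H_Y\subseteq X^R\times Y^R$ have probability at least $2^{-C}$ under $\bigotimes_v\pi_v$, where $C$ is a positive integer. Then there are $\theta\in[\theta_0,2\theta_0]$ and distributions $\xi_v$, each supported within the support of $\pi_v$, such that $H$ has probability at least $2^{-4C}$ under
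$\bigotimes_v\bigl(\theta\rho_v+(1-\theta)\xi_v\bigr)$.
\end{lemma}

\begin{proof}
\emph{Step 1: preserving the marginals.} Fix $v$ and drop the subscript. Give each $a\in X$ supply $d_\rho(a)$ and each $b\in Y$ supply $-d_\rho(b)$. The net supplies of $A$ and $W\setminus A$ have the same absolute value, which is at most
\[
\min\{\vol_\rho(A),\vol_\rho(W\setminus A)\}\le(4/h)\,\partial_\pi(A).
\]
By Fact~\ref{f:flow} the supplies can be routed with capacities $(4/h)\pi$. Let $\sigma(a,b)$ be the net flow on the edge from $a$ to $b$. Then $\sigma$ is a signed measure with the same marginals as $\rho$, and $|\sigma|\le(4/h)\pi$. For $0\le\theta\le h/4$, the measure $\xi=(\pi-\theta\sigma)/(1-\theta)$ is therefore a distribution supported within the support of $\pi$, and
\[
\theta\rho+(1-\theta)\xi=\pi+\theta(\rho-\sigma).
\]

\emph{Step 2: a norm bound for complex $\theta$.} Delete the points with $d_\pi=0$, which also have $d_\rho=0$. Define the $X\times Y$ matrices
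\[
T(a,b)=\frac{\pi(a,b)}{\sqrt{d_\pi(a)d_\pi(b)}},\qquad
E(a,b)=\frac{(\rho-\sigma)(a,b)}{\sqrt{d_\pi(a)d_\pi(b)}} .
\]
Let $\phi_X,\phi_Y$ be the unit vectors $\sqrt{d_\pi}$ on $X$ and on $Y$. Then $T\phi_Y=\phi_X$ and $T^{\top}\phi_X=\phi_Y$. If $f\perp\phi_X$ and $g\perp\phi_Y$ are real unit vectors, then $(f,g)$ is orthogonal to the top eigenvector $(\phi_X,\phi_Y)$ of the normalized adjacency matrix, and its Rayleigh quotient is $f^\top Tg$. By Fact~\ref{f:cheeger}, $T$ maps $\phi_Y^\perp$ to $\phi_X^\perp$ with norm at most $1-h^2/2$.

The marginals of $\rho-\sigma$ vanish, so $E\phi_Y=0$ and $E^\top\phi_X=0$. The degrees of $|\rho-\sigma|$ are at most $(4+4/h)d_\pi$, so Cauchy--Schwarz gives $\|E\|\le8/h$. Thus $T+\theta E$ is the direct sum of a block equal to $1$ and a block of norm at most $1-h^2/2+8|\theta|/h$. Consequently
\[
\|T+\theta E\|\le1\qquad\text{for all complex }\theta\text{ with }|\theta|\le h^3/16=48\theta_0 .
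\]

\emph{Step 3: extrapolation.} Consider the real polynomial
\[
\Phi(\theta)=\sum_{a\in H_X,\ b\in H_Y}\ \prod_{v\in R}\bigl(\pi_v+\theta(\rho_v-\sigma_v)\bigr)(a_v,b_v).
\]
It equals $f^\top\bigl(\bigotimes_v(T_v+\theta E_v)\bigr)g$, where $f(a)=\mathbf 1_{H_X}(a)\prod_v\sqrt{d_{\pi_v}(a_v)}$ and $g$ is defined likewise. Both vectors have norm at most $1$, so $|\Phi|\le1$ on the disc of radius $48\theta_0$. By Cauchy's estimate, the coefficient of $\theta^j$ has absolute value at most $(48\theta_0)^{-j}$.

Let $p$ consist of the terms of $\Phi$ of degree at most $C$. On $[0,2\theta_0]$ we have $|\Phi-p|\le\sum_{j>C}24^{-j}\le12^{-C}/46$. Since $p(0)=\Phi(0)\ge2^{-C}$, Fact~\ref{f:cheb} gives a $\theta\in[\theta_0,2\theta_0]$ with $|p(\theta)|\ge12^{-C}$. At this point $\Phi(\theta)$ is the probability in the statement, so it is nonnegative. Hence $\Phi(\theta)\ge\frac{45}{46}12^{-C}\ge16^{-C}$.
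\end{proof}

\paragraph{Tool 2: Evading a set without changing the marginals.}
We strengthen the notion of evasion so that Lemma~\ref{lem:replace} applies to it. The last condition below says that small sets of points contain little weight. It will address (C3).

\begin{definition}
A \emph{state} is a triple $(F,\pi,u)$, where $F\subseteq X\times Y$, $\pi$ is a distribution supported in $F$ that is an $h$-expander, and $u$ is a distribution on $W$. The state \emph{$i$-evades} $K\subseteq[m]$ if there is a distribution $\rho$, called a \emph{witness}, such that:
\begin{enumerate}
\item[(E1)] every $(a,b)$ in its support lies in $F$ and satisfies $|a\cap b|\ge\Delta$ and $a\cap b\cap K=\emptyset$;
\item[(E2)] $\rho$ is dominated by $\pi$;
\item[(E3)] $e_\rho(A)\le2^{\beta_i}u(A)^{5/4}$ for all $A\subseteq W$.
\end{enumerate}
\end{definition}

Let $\omega$ be the distribution on $\{0,1\}^m$ with independent bits of mean $1/3$. Let $u_0$ equal $\omega/2$ on each of $X$ and $Y$.

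\begin{lemma}\label{lem:base}
The triple $(X\times Y,\ \omega\otimes\omega,\ u_0)$ is a state, and it $0$-evades every $K$ with $|K|\le\Delta$.
\end{lemma}

\begin{proof}
For $A\subseteq W$ write $p=\omega(A\cap X)$ and $q=\omega(A\cap Y)$. If the volume $p+q$ is at most $1$, then the boundary has weight $p+q-2pq\ge(p+q)/2$. So $\omega\otimes\omega$ is a $\frac12$-expander.

Define $\mu$ by drawing the pairs of bits $(a_j,b_j)$ independently. For $j\in K$ the pair is uniform on $\{00,01,10\}$. For $j\notin K$ its bits are independent with mean $1/3$. Both marginals of $\mu$ equal $\omega$, and $a\cap b$ always misses $K$. The size of $a\cap b$ is binomial with mean at least $19\Delta/9$. By Chebyshev's inequality it is at least $\Delta$ with probability at least $1/2$. Let $\rho$ be $\mu$ conditioned on this event. Then $\rho\le2\mu$, and (E1) and (E2) hold.

For (E3), we claim that the operator $(Gg)(a)=\E_\mu[g(b)\mid a]$ satisfies $\|Gg\|_4\le\|g\|_2$, with norms taken under $\omega$. For a single coordinate outside $K$ this is clear. For a single coordinate in $K$, let $\chi(1)=\sqrt2$ and $\chi(0)=-1/\sqrt2$. The first four moments of $\chi$ are $0,\,1,\,1/\sqrt2,\,3/2$, and $G\chi=-\chi/2$. So for $g=y+z\chi$,
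\[
\|g\|_2^4-\|Gg\|_4^4=z^2\Bigl(\frac{y^2}{2}+\frac{yz}{2\sqrt2}+\frac{29z^2}{32}\Bigr)\ge0 .
\]
The inequality passes to products by Minkowski's inequality, where the numbers in parentheses indicate the variable of integration:
\[
\|G_1G_2g\|_4\le\bigl\|\,\|G_2g\|_{L^2(1)}\bigr\|_{L^4(2)}\le\bigl\|\,\|G_2g\|_{L^4(2)}\bigr\|_{L^2(1)}\le\|g\|_2 .
\]
This proves the claim. H\"older's inequality now gives $e_\mu(A)\le p^{3/4}q^{1/2}\le(2u_0(A))^{5/4}$, and hence $e_\rho(A)\le8u_0(A)^{5/4}$.
\end{proof}

\paragraph{Tool 3: Absorbing the message of a row.}
Fix a state $(F,\pi,u)$ and a function $M:X\times Y\to\{0,1\}^B$, which will be the next message of the row. A \emph{refinement} is a finitely supported random pair $(x,s)$, where $s$ is a state or the symbol $\bot$, such that:
\begin{enumerate}
\item[(R1)] $x$ always lies in $F$, and its distribution is dominated by $\pi$;
\item[(R2)] for every state $(F',\pi',u')$ that $s$ takes, $F'\subseteq F$, the function $M$ is constant on $F'$, and the distribution of $x$ given this value of $s$ is $\pi'$.
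\end{enumerate}
Taking $x\sim\pi$ and $s=\bot$ gives the trivial refinement. A mixture of refinements is a refinement.

\begin{lemma}\label{lem:refine}
Let $0\le i<r$ and let $\nu$ be a distribution on subsets of $[m]$. Suppose that $(F,\pi,u)$ $i$-evades the union of $t$ independent samples from $\nu$ with probability at least $1/(2n)$. Then for every $M$ there is a refinement $(x,s)$ with the following property. For $K\sim\nu$ independent of it, $s$ is a state that $(i+1)$-evades $K$ with probability at least $1/4$.
\end{lemma}

To address (C2), the proof splits each message class into expanders. There may be very many of them. However, given the message, the expander that contains $(a,b)$ is determined by $a$ alone, and by (E2) the point $a$ carries at most two bits of information about the samples.

\begin{proof}
Draw $\vec K=(K_1,\dots,K_t)$ from $\nu^t$, conditioned on the union being $i$-evaded. Then draw $x=(a,b)$ from a fixed witness for that union. Let $\rho$ be the distribution of $x$. As a mixture of witnesses it is supported in $F$ and satisfies (E2) and (E3). In particular (R1) holds.

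\emph{Step 1: decomposition.} For each message $z$, let $\rho_z$ be the restriction of $\rho$ to $M^{-1}(z)$, without normalization. Put $\delta=2^{-4(\beta_i+B+6)}$, and note that $\log(1/\delta)+1\le12rB$. Separately for each $z$, start with the partition $\{W\}$. While some part $\Gamma$ has $u(\Gamma)\ge\delta$ and does not induce an $h$-expander in $\rho_z$, split it along a violating cut.

Charge the weight of each cut to the side of smaller $u$-measure, so that each point $w$ on that side pays at most $h\,d_{\rho_z}(w)$. Whenever $w$ pays, its part had measure at least $\delta$, and that measure at least halves. So $w$ pays at most $12rB$ times for each $z$. All degrees in all the graphs $\rho_z$ sum to $2$, so the total weight cut is at most $24rBh=1/50$.

For a final part $\Gamma$ of message $z$, call $(z,\Gamma)$ a \emph{cell} if
\begin{equation}\label{eq:cell}
e_{\rho_z}(\Gamma)>2^{-B-6}u(\Gamma).
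\end{equation}
The other parts contain total weight at most $1/64$. If $u(\Gamma)<\delta$, then (E3) gives $e_{\rho_z}(\Gamma)\le2^{\beta_i}\delta^{1/4}u(\Gamma)=2^{-B-6}u(\Gamma)$. So every cell has $u(\Gamma)\ge\delta$ and induces an $h$-expander.

Let $\kappa$ be the cell $(z,\Gamma)$ with $M(x)=z$ and $a,b\in\Gamma$, or $\bot$ if there is none. Then $\Pr[\kappa=\bot]\le1/50+1/64<1/25$. Set $s=\bot$ if $\kappa=\bot$. If $\kappa=(z,\Gamma)$, set
\[
s=\bigl(F\cap M^{-1}(z),\ \pi_\kappa,\ u_\kappa\bigr),
\]
where $\pi_\kappa$ is the distribution of $x$ given $\kappa$, and $u_\kappa=u(\cdot\mid\Gamma)$. This satisfies (R2).

\emph{Step 2: one side learns little about one sample.} Let $J$ be uniform in $[t]$ and independent of everything else. Write $P$ for the joint distribution of all these variables. By (E2), $I(\vec K;a)\le\log4=2$. The variable $\kappa$ is determined by $a$, the message $M(x)$, and one bit that says whether $\kappa=\bot$. Hence $I(\vec K;\kappa,a)\le B+3$. Also $P_{\vec K}\le2n\,\nu^t$. Therefore
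\[
\KL{P_{\vec K,\kappa,a}}{\nu^t\otimes P_{\kappa,a}}
=I(\vec K;\kappa,a)+\KL{P_{\vec K}}{\nu^t}\le B+3+\log(2n)\le3B .
\]
Apply superadditivity and then convexity of $D$, for each value of $(\kappa,a)$. This gives
\[
\KL{P_{K_J,\kappa,a}}{\nu\otimes P_{\kappa,a}}\le3B/t\le1/6400 .
\]
So these two distributions are within total variation distance $1/80$. The same holds for $b$.

\emph{Step 3: the new witnesses.} Below, $K$ denotes a value of $K_J$. Call $(K,\kappa,a)$ \emph{heavy} if $P(K,\kappa,a)>2\nu(K)P(\kappa,a)$, and define heavy triples $(K,\kappa,b)$ likewise. The heavy triples of each kind have probability at most twice the total variation distance. Let $P^\circ$ be the restriction of $P$ to the event that neither triple is heavy. Its total mass is at least $19/20$, and $P^\circ(K,\kappa)\le2\nu(K)P(\kappa)$.

Call $(K,\kappa)$ \emph{good} if $P^\circ(K,\kappa)\ge\nu(K)P(\kappa)/2>0$. Let $q$ be the probability of a good pair when $K\sim\nu$ is independent of $\kappa$. Then $19/20\le2q+(1-q)/2$, so $q\ge3/10$. Thus the pair is good and $\kappa\ne\bot$ with probability at least $3/10-1/25>1/4$.

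Fix such a pair, with $\kappa=(z,\Gamma)$. We check that $\rho'(x)=P^\circ(K,\kappa,x)/P^\circ(K,\kappa)$ witnesses that $s$ $(i+1)$-evades $K$. Condition (E1) is inherited, because $K$ is part of the union for which $x$ was drawn and $M(x)=z$. For (E2), the removal of heavy triples gives
\[
d_{\rho'}(a)\le\frac{2\nu(K)P(\kappa,a)}{\nu(K)P(\kappa)/2}=4d_{\pi_\kappa}(a),
\]
and likewise for $b$. For (E3), note that $P(K_J=K)\le2n\nu(K)$ and that the old condition (E3) holds given each value of $(\vec K,J)$. Together with \eqref{eq:cell}, this gives
\[
e_{\rho'}(A)\le\frac{2n\nu(K)\,2^{\beta_i}u(A\cap\Gamma)^{5/4}}{\nu(K)\,2^{-B-7}u(\Gamma)}
\le n\,2^{\beta_i+B+8}\,u_\kappa(A)^{5/4}\le2^{\beta_{i+1}}u_\kappa(A)^{5/4}.\qedhere
\]
\end{proof}

\subsection{The adversary}
After round $i$, the adversary holds a transcript $\tau_i$ of $i$ rounds. Each row is either \emph{fixed} to one input that is consistent with $\tau_i$, or \emph{active}. An active row $v$ has a state $(F_v,\pi_v,u_v)$, and every input in $F_v$ is consistent with $\tau_i$. We maintain two invariants.
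\begin{enumerate}
\item[(I1)] Every $K\subseteq[m]$ with $|K|\le k_i$ is $i$-evaded by the states of at least $N_i$ active rows.
\item[(I2)] If the active rows draw their inputs independently from the distributions $\pi_v$, then all columns are consistent with $\tau_i$ with probability at least $2^{-C_i}$.
\end{enumerate}
Initially the transcript is empty and all rows are active, with the state of Lemma~\ref{lem:base}. By \eqref{eq:param}, both invariants hold for $i=0$.

\begin{lemma}\label{lem:round}
If the invariants hold after round $i<r$, then the adversary can extend $\tau_i$ so that they hold after round $i+1$.
\end{lemma}

\begin{proof}
\emph{Choosing refinements.} The transcript $\tau_i$ determines the next message function of every row. A choice of one refinement for each active row defines a vector $y$, indexed by the sets $K$ with $|K|\le k_{i+1}$. Its entry $y_K$ is the expected number of new states that $(i+1)$-evade $K$. The attainable vectors form a convex set.

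Let $\nu$ be any distribution on these sets. The union of $t$ samples has size at most $k_i$. By (I1), the probabilities that the active rows $i$-evade it sum to at least $N_i$. So at least $N_i-1/2\ge N_i/2$ rows satisfy the hypothesis of Lemma~\ref{lem:refine}. Use that lemma for these rows and the trivial refinement for the rest. This gives $\E_{K\sim\nu}\,y_K\ge N_i/8$.

It follows that one choice of refinements has $y_K\ge N_i/10$ for all $K$. Otherwise a hyperplane would separate the attainable vectors from $\{y:y_K\ge N_i/10\text{ for all }K\}$. Its normal would give a distribution $\nu$ with $\E_{K\sim\nu}\,y_K\le N_i/10$ for every attainable $y$, a contradiction. Fix such a choice, and let $\rho_v$ be the distribution of $x$ in the refinement of row $v$.

\emph{Applying them.} By (I2) and (R1), Lemma~\ref{lem:replace} applies to the rectangle on which the columns are consistent with $\tau_i$. Let $\theta$ and $\xi_v$ be as in that lemma. Independently for each active row, draw $(x_v,s_v)$ from its refinement with probability $\theta$. Otherwise draw $x_v\sim\xi_v$ and set $s_v=\bot$. In both cases $x_v\in F_v$. The columns are consistent with $\tau_i$ with probability at least $2^{-4C_i}$.

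For a fixed $K$, the number of states $s_v$ that $(i+1)$-evade $K$ is a sum of independent indicators with mean at least $\theta_0N_i/10=2N_{i+1}$. By the Chernoff bound and \eqref{eq:param}, it is below $N_{i+1}$ with probability at most $e^{-N_{i+1}/4}\le2^{-7C_i}$. There are at most $2^m$ sets $K$, so the new states violate (I1) with probability at most $2^{m-7C_i}\le2^{-4C_i-1}$. Hence, with probability at least $2^{-4C_i-1}$, they satisfy (I1) and the columns are consistent with $\tau_i$.

\emph{Fixing the messages.} The columns send $2mB$ bits in round $i+1$. Fix the most likely value of these bits within the event just described. The resulting event $\mathcal E$ has probability at least $2^{-4C_i-1-2mB}\ge2^{-C_{i+1}}$.

Let the \emph{record} of row $v$ be $s_v$ if this is a state, and $(\bot,x_v)$ otherwise. By averaging, there are values of the records given which $\mathcal E$ still has probability at least $2^{-C_{i+1}}$. Choose such values. Rows with record $(\bot,x_v)$ become fixed to $x_v$, and the others stay active with state $s_v$. By (R2), the next message of every row is now determined, which defines $\tau_{i+1}$.

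Invariant (I1) holds because it is part of $\mathcal E$ and depends only on the records. Given the records, the inputs of the active rows are independent and follow the distributions in their new states, again by (R2). This gives (I2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Run the adversary for $r$ rounds. By (I2) some graph produces $\tau_r$, so the output $Z$ on this transcript has size at most $k=k_r$. By (I1), at least $N_r$ active rows $r$-evade $Z\cap[m]$. For these rows let $\rho_v$ be a witness, and for the other active rows let $\rho_v=\pi_v$.

Apply Lemma~\ref{lem:replace} once more, and draw the inputs from the resulting mixtures. All rows are consistent with $\tau_r$, and the columns are consistent with probability at least $2^{-4C_r}$. The probability that no row draws from a witness is at most
\[
e^{-\theta_0N_r}=e^{-20N_{r+1}}<2^{-4C_r},
\]
by \eqref{eq:param}. So some graph produces $\tau_r$ and has a row $v$ whose input lies in the support of a witness. By (E1), $|S(v)|\ge\Delta$ and $S(v)\cap Z=\emptyset$. The algorithm fails on this graph.
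\end{proof}

\section{A matching upper bound}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that $n$ is large. Draw a list of $n^3$ independent outputs. For a fixed node and input, at most a $1/(4n)$ fraction of the list is rejected, except with probability $e^{-n^2/24}$. By a union bound, some list has this property for all of the at most $n2^n$ combinations of node and input. Every node computes the first such list.

The \emph{potential} of a sublist is the sum, over the nodes, of the fraction of it that they reject. The whole list has potential at most $1/4$. In each round, split the current sublist into $\lceil\sqrt B\rceil$ nearly equal parts, or into singletons if it is too short. Every node broadcasts the fraction that it rejects in each part, with nonzero values rounded up to a power of $1+1/(4\log n)$. Each value takes $O(\log\log n)$ bits, so the message fits. The nodes continue with the part of smallest rounded potential.

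Some part has potential at most that of the current sublist, so a round increases the potential by a factor of at most $1+1/(4\log n)$. One output remains after $\lceil6\log n/\log B\rceil\le4\log n$ rounds. Its potential is at most $e/4<1$, so no node rejects it.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
For (a) and (b), take each element with probability $3\ln n/\Delta$, conditioned on taking at most $k$ elements. By Markov's inequality the condition has probability at least $1/2$. So a given set of size at least $\Delta$ is missed with probability at most $2n^{-3}$. For (c), independent uniform labels fail at a given node with probability at most $n^{-3}$. All three are therefore sampling problems, and Theorem~\ref{thm:upper} applies.

For $r\ge1$, Theorem~\ref{thm:private} with $\varepsilon=1/2$ gives $(32rB)^r\ge n^{\Omega(1)}$ for (a), and Theorem~\ref{thm:graph} gives $(crB)^{7r}\ge n^{\Omega(1)}$ for (b). Either $r>B\ge\log n$, or these inequalities give $r=\Omega(\log n/\log B)$. For (c), one more round makes the labels public. The pairs with the rarest label then solve pair hitting with $O(n\log n/\Delta)$ pairs, so Theorem~\ref{thm:graph} applies again. Finally, zero rounds never suffice, since a zero-round algorithm would also work with $B=\lceil\log n\rceil$.
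\end{proof}

\section{Discussion}
With $O(\log n)$-bit broadcasts, the $O(\log n)$-round seed selection of~\cite{CPS} is within a factor of $O(\log\log n)$ of optimal as a general procedure. The $O(\log^2 n)$ rounds spent there on a hitting set can be lowered to $O(\log n/\log\log n)$, given free local computation, and for general private sets no further. The restriction to broadcasts is essential. With unicast messages, the search in Theorem~\ref{thm:upper} can use $n$ parts, with one node summing the counts for each part, and it ends in $O(1)$ rounds.

Two questions remain. First, we do not prove a lower bound for ordinary domination in undirected graphs, where $S(v)$ is the neighborhood of $v$. The proof of Theorem~\ref{thm:graph} allows the columns on each side to pool their inputs. For ordinary domination each side could then solve its own half of the problem, so a proof would have to divide the columns more finely. Second, our bounds concern a single sampling step. We do not know when their cost adds up over the phases of an algorithm, and when several phases can share it.

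\end{document}
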